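# Unindexed Query Compatibility of Pruned Search Graphs: A Sharp Threshold at Sixty Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract**—Graph indices for similarity search are pruned so that greedy search reaches every *indexed* point, and are then used on *unindexed* queries. We ask when this is justified if the query comes from the same distribution as the data. We answer the question for all monotonic pruning rules given by a Lipschitz threshold on the angle between two edges. The answer depends on one number, the margin of the rule. Fix the dimension, and let the $n$ data points have a polynomially bounded density. If the margin is positive, as in a Satellite System Graph (SSG) with any angle below $60^\circ$, a candidate pool of size $O(k\log n)$ finds the exact $k$ nearest neighbors with probability 0.99. If the margin is zero, as in the SSG at $60^\circ$ and the Monotonic Relative Neighborhood Graph (MRNG), there is such a distribution in constant dimension on which a pool of size $\Omega(n)$ has precision zero for 99% of the queries. With $m$ entry points, however they are chosen, the pool must have size $\Omega(n/m)$, which is tight up to a logarithm. Random layers reduce the pool to polylogarithmic size, so flat and layered MRNGs are also separated.

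**Index Terms**—Nearest neighbors, similarity search, proximity graphs, beam search, lower bounds.

## 1 Introduction

Approximate Nearest Neighbor Search (ANNS) is a basic operation on vector databases, and graph indices such as HNSW [3], NSG [2] and DiskANN [4] are among its most effective tools. They link each point to a few others and answer a query by best-first search with a bounded candidate pool. Their edges are selected by pruning: a candidate is dropped when a shorter edge already leads toward it. Pruning the complete graph in this way gives a Monotonic Search Network (MSNET) [5], also called a navigable graph, on which greedy search finds every database point.

Fu, Wang and Cai [1] pointed out that this guarantee does not cover queries outside the database. They proposed the SSG, which prunes by an angle $\alpha\le60^\circ$. For random data, they argued that a step approaches both the query and its nearest neighbor with probability above one half, and with probability one if $\alpha\le30^\circ$. Their experiments led them to recommend $60^\circ$. Three questions remain.

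i. **Does navigability already suffice for typical queries?** The known bad examples for beam search [7], [8] use a specially placed query. A query drawn like the data is statistically identical to an indexed point, and every indexed point is found.

ii. **Which pruning rules support unindexed queries?** In particular, it is unclear whether the boundary lies at $30^\circ$, at $60^\circ$, or elsewhere.

iii. **Can larger pools or better entry points compensate for the rule?** These are the usual remedies for low precision.

Our contributions are as follows.

**1)** We show that navigability does not generalize. The MRNG and the SSG at $60^\circ$ can miss all near neighbors of almost every query drawn from the data distribution, even in constant dimension and with a pool of linear size.

**2)** We prove a dichotomy. Every rule of margin zero fails in this way, and every rule of positive margin needs only a logarithmic pool. For the SSG, the boundary is exactly $60^\circ$.

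**3)** For margin zero, we determine the trade-off between entry points and pool size up to a logarithm, and we show that random layers escape it.

## 2 Background

### 2.1 Notations

Let $S\subset\mathbb R^d$ have $n$ points, and let $|pq|$ denote Euclidean distance. For a query $q$, let $\rho_k$ be the distance to its $k$th nearest point of $S$. Ties are broken by index. $B(q,r)$ is a closed ball. A directed graph on $S$ is *monotonic* if, for all $p\ne x$ in $S$, some out-neighbor $r$ of $p$ has $|rx|<|px|$.

We use the search procedure of [1], allowing several entry points.

> **Algorithm 1 (pool size $l\ge k$).** Initially, only the entry points are *discovered*. The *pool* consists of the $l$ discovered points closest to $q$, or all of them if there are fewer. While the pool contains an unexpanded point, *expand* the closest one, which discovers its out-neighbors. Return the first $k$ points of the pool.

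The value of $l$ decides when the search stops. It does not affect the order of expansions.

### 2.2 From Indexed to Unindexed Queries

We draw $q$ and the points of $S$ independently from one distribution $\mu$, and build the graph on $S$ alone. Our only assumption limits the range of scales.

**Definition 1 (Resolution).** Let $b$ be a positive integer. An atomless distribution on the unit ball has *resolution* $b$, at sample size $n$, if every ball of radius $2^{-b}$ has mass at most $n^{-2}$.

A density bounded by $n^{O(1)}$ gives $b=O(\log n)$. Clusters and lower-dimensional supports are allowed.

### 2.3 Graph-Based Methods

The MRNG rule goes back to Arya and Mount [6] and underlies edge selection in HNSW and NSG. Diwan et al. [9] bound the sparsity of navigable graphs. For unindexed queries, Laarhoven [10], Prokhorenkova and Shekhovtsov [11], and Lu [12] analyze random data on the sphere. Daliri et al. [13] study worst-case guarantees for graph-based search.

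### 2.4 Closely Related Works

**i. Hard instances.** Indyk and Xu [7] give planar instances on which implementations of NSG, HNSW and DiskANN are observed to need linear time. Al-Jazzazi et al. [8] show that a bounded pool can fail on a navigable graph, and they obtain accuracy guarantees from a distance-based stopping rule. We borrow from these examples the idea of filling the pool with a tight cluster. Our Lemma 1 uses the same triangle-inequality argument as the guarantees in [8].

**ii. Pruning with slack.** DiskANN's exact construction gives a constant-factor approximation for every query [7]. So do narrow cone graphs [14], in the tradition of Yao [15]. Theorem 1(a) below is an argument of this type.

**iii. Exchangeable queries.** Clarkson [16] analyzed other data structures for queries distributed like the data, using random sampling, packing bounds and the logarithm of the spread. Our Lemma 2 is a version of his counting argument.

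**iv. Differences regarding this work.** Our upper bounds are short combinations of these ideas. The main new result is the lower bound, which holds for independently sampled queries and for every rule of margin zero. It shows that slack is necessary.

## 3 Methodology

### 3.1 Motivation

Suppose the search for $q$ on the MRNG is stuck at a local minimum $p$. Had $q$ been indexed, $p$ would have received an edge to it. Hence, if many potential queries get stuck at $p$, some of them will be in $S$, and their edges can rescue the others.

This self-repair is the obstacle to a lower bound. Each query needs an almost private local minimum. At the same time, linearly many queries must share the points that fill the pool, and none of these points may have an edge to the queries. We show that both can be arranged whenever a rule accepts arbitrarily little progress as a reason to prune.

### 3.2 Pruning Rules and Their Margins

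**Definition 2 (Pruning rule).** A *rule* is a Lipschitz function $\psi:[0,1]\to[0,1]$ with $\psi(t)\ge t/2$ and $\psi(1)<1$. For $|pr|\le|px|$, we say that $r$ *occludes* $x$ from $p$ if
$$\cos\angle rpx>\psi(|pr|/|px|).$$
In the graph $G_\psi(S)$, each point $p$ scans the others by increasing distance. It links to those that no earlier out-neighbor occludes.

By the law of cosines, with $t=|pr|/|px|$, occlusion is equivalent to
$$|px|^2-|rx|^2>2|pr||px|\,\bigl(\psi(t)-t/2\bigr).\tag{1}$$
Thus $\psi(t)\ge t/2$ makes the graph monotonic. The condition $\psi(1)<1$ says that a near-duplicate of an out-neighbor is pruned.

**Definition 3 (Margin).** The *margin* of $\psi$ is $\gamma=\min_t(\psi(t)-t/2)$.

| Graph | $\psi(t)$ | Margin |
|---|---|---|
| MRNG | $t/2$ | $0$ |
| SSG, $0<\alpha\le60^\circ$ | $\cos\alpha$ | $\cos\alpha-1/2$ |
| Exact DiskANN, parameter $a>1$ | $\min\{1,(1+t^2-a^{-2})/(2t)\}$ | $(1-a^{-2})/2$ |

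**Theorem 1 (Positive margin).** *Let $\psi$ have margin $\gamma>0$.*

*(a) For any $S$ and any $q$ with nearest neighbor $x$, every node $p\ne x$ with $|px|\ge\rho_1/\gamma$ has an out-neighbor strictly closer to both $q$ and $x$.*

*(b) Let $\mu$ have resolution $b$. The probability that Algorithm 1 on $G_\psi(S)$ misses one of the $k$ nearest neighbors, from any entry point at all, is at most*
$$\frac1n+(39+13/\gamma)^d\,\frac{(b+2)k}{l}.$$

**Theorem 2 (Zero margin).** *Let $\psi$ have margin zero and let $0<\varepsilon<1$. There are a dimension $d=O(\log(2/\varepsilon))$ and constants $\kappa,C>0$ with the following property. For all large $n$ and all $1\le m\le\kappa n$, there is a distribution $\mu$ on the unit ball of $\mathbb R^d$, with density at most $n^C$, such that for every way of choosing $m$ entry points from $S$ before seeing $q$, the following holds with probability at least $1-\varepsilon$.*

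*There is a set $N\subset S$ with $|N|\ge\kappa n/m$ such that:*

*(a) every point of $S\setminus N$ is at least $n/3$ times as far from $q$ as every point of $N$;*

*(b) started from any of the entry points, or any subset of them, Algorithm 1 on $G_\psi(S)$ with $l\le\kappa n/m$ discovers no point of $N$;*

*(c) under any other stopping rule, the search makes at least $\kappa n/m$ expansions before it discovers a point of $N$.*

**Theorem 3 (Entry points and layers).** *Let $\mu$ have resolution $b$.*

*(a) On any monotonic graph, start from the closest of $m$ distinct, uniformly random entry points. The probability of missing one of the $k$ nearest neighbors is at most*
$$\frac1n+39^d\,\frac{(b+2)(k+n/m)}{l}.$$

*(b) Form layers $S=S_0\supseteq S_1\supseteq\cdots$ by promoting points independently with probability $1/2$, and put any monotonic graph on each layer. Scan the top nonempty layer, then search each lower layer from the best point found in the layer above. The same bound holds with $3\log_2n+9$ in place of $n/m$.*

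The proofs are in the Appendix.

In Theorem 2, the precision is zero for every $k\le l$, and the approximation ratio is at least $n/3$. For a fixed rule, a sufficiently large fixed dimension, $b=O(\log n)$ and success probability 0.99, the three theorems give:

| Index | Sufficient pool | Necessary pool |
|---|---|---|
| Positive margin, any entry point | $O(k\log n)$ | $k$ |
| Zero margin, $m$ entry points | $O((k+n/m)\log n)$ | $\Omega(k+n/m)$ |
| Any rule, random layers | $O((k+\log n)\log n)$ | $k$ |

Taking $m=\lfloor\sqrt n\rfloor$ gives a single distribution on which a flat zero-margin index needs $\Omega(\sqrt n)$ distance evaluations, spent either on scanning entry points or on searching.

## 4 The Hard Distribution

### 4.1 From a Diagram to a Distribution

Fix $t_0$ with $\psi(t_0)=t_0/2$, and let $L$ be a Lipschitz constant of $\psi(t)-t/2$. Since $\psi(1)<1$, we can fix $\xi\in(0,0.01]$ such that
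$$|pr|\le|px|\ \text{ and }\ |rx|\le6\xi|pr|\quad\Longrightarrow\quad r\text{ occludes }x\text{ from }p.\tag{2}$$

We take $\varepsilon<1/7$ and aim for exceptional probability $7\varepsilon$. Put
$$\Lambda=14(8L+2),\quad A=\ln\frac{16}\varepsilon,\quad M=\Big\lceil\frac{136A}{\varepsilon^2}\Big\rceil,\quad J=\Big\lceil\frac m\varepsilon\Big\rceil,\quad \nu=\frac nJ.$$
Let $h$ be the largest integer with $17A2^h\le\varepsilon\nu$. We choose $\kappa$ small enough that $\nu\ge\varepsilon/(2\kappa)$ exceeds every constant required below. In particular, $h\ge0$ and $J\le n$.

Let $\eta=n^{-C_1}$ and $\lambda=\eta^2$. The notation $\tilde O$ hides a fixed power of $n$ that does not depend on $C_1$. We take $C_1$ so large that all terms $\tilde O(\sqrt\eta)$ below are $o(n^{-3})$.

**Step 1: the diagram.** There are three kinds of vertices:

- a *root* $o$;
- *probes* $(j,i)$ at levels $0\le j\le h$, for integers $|i|<2^j$;
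- a *guard* $a^*$ for every root or probe $a$.

The arrows are $o\to(0,0)$, all $a\to a^*$, and $(j,i)\to(j+1,i')$ for $j<h$ and $i'\in\{2i-1,2i,2i+1\}$. There are at most $n$ vertices and no triangles.

Give probe $(j,i)$ the color $(j\bmod3,\ i\bmod3)$. Give all guards a tenth color and the root an eleventh. Write $\chi(a)\in\{1,\dots,11\}$ for the color. Each vertex and its neighbors have pairwise different colors.

For $u\in[-\frac12,\frac12]$ and $a=(j,i)$, define $y_a(u)=2^ju-i$, the *height* $H_a=\Lambda^{j+1}$, and the *scores*
$$f_a=H_a(1-3y_a^2),\qquad f_{a^*}=\Lambda H_a(2y_a^2-1).$$
For the root, set $H_o=1$, $f_o=0$ and $f_{o^*}=-1$.

**Step 2: coordinates that determine the edges.** Let $V=\mathbb R^{122}$ consist of orthonormal axes $e_1,\dots,e_{12}$ and one further orthogonal plane for each pair of colors. Put $\bar e=\frac1{12}\sum_i e_i$.

For each vertex $a$ and color $c\ne\chi(a)$, choose a unit vector $\phi_{a,c}$ from a regular $n$-gon in the plane of $\{\chi(a),c\}$. Make these vectors distinct, except that $\phi_{a,\chi(a')}=\phi_{a',\chi(a)}$ when $a$ and $a'$ are adjacent. Set
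$$\sigma^2=\max\{t_0^2,\eta\},\qquad s^2=\frac{\sigma^2}{2(1+9\xi^2)},\qquad v(a)=s\Big(e_{\chi(a)}-\bar e+\xi\sum_{c\ne\chi(a)}\phi_{a,c}\Big).$$
All $v(a)$ have the same norm $v_0$, and $v_0^2=s^2(\frac{11}{12}+10\xi^2)\le0.46\sigma^2$.

**Step 3: coordinates that determine the search.** Let $Z=\mathbb R^3$, with first axis $e_Z$, and let $\omega(u)=(1,u,u^2)/n\in Z$. Each score is a polynomial of degree at most two with coefficients $\tilde O(1)$. Hence there is $z(a)\in Z$ of norm $\tilde O(\eta)$ such that
$$2\langle z(a),\omega(u)\rangle=\eta f_a(u).$$
Let $\iota=1$ if $t_0=1$, and $\iota=0$ otherwise. Place vertex $a$ at
$$X(a)=v(a)+z(a)+\tau(a),\qquad \tau(a)=\iota\,\frac{\eta H_a}{s}\sum_{a\to a'}(e_{\chi(a')}-e_{12}),$$
where $\tau=0$ for guards. The term $\tau$ ensures that successors are scanned before query points when $t_0=1$.

Choose unit vectors $w_1,\dots,w_M$ with pairwise inner products at most $1/20$ in a space $W$ of dimension $O(\log M)$. Normalized random sign vectors suffice, by Hoeffding's inequality. The *query arcs* are
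$$Q_i(u)=\sqrt{1-v_0^2-|\omega(u)|^2}\;w_i+\omega(u),\qquad 1\le i\le M.$$
The ambient space is the orthogonal sum $\mathbb R^d=V\oplus Z\oplus W\oplus\mathbb Re_0$.

**Step 4: masses.** Replace each vertex $a$ by a *needle*, the uniform distribution on
$$X(a)+[0,\lambda]\,\mathbf n_a,\qquad \mathbf n_a=e_Z-\frac{v(a)}{2nv_0}.$$
On each arc, take $u$ uniform. Add to every point independent noise, uniform in a ball of radius $\lambda n^{-5}$. We still speak of the resulting points as lying on their needle or arc.

We specify masses by expected counts in a sample of size $n$:

- the root receives $\varepsilon\nu$, and its guard receives $A(h+1)$;
- each probe of level $j$, and its guard, receives $A(h-j+1)$;
- the arcs share equally the remainder of a total of $\nu$.

The needles other than the root receive at most $17A2^h\le\varepsilon\nu$ in total. We call this measure the *gadget*. It has mass $1/J$, lies in $B(0,2)$, and has density $O(D)$, where $D=(\lambda n^{-5})^{-d}$.

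**Step 5: copies.** Write $e_*=e_{\chi(o)}$, and let $U_g$ rotate the plane of $e_*$ and $e_0$ by $2\pi g/J$. For $1\le g\le J$, map the gadget by
$$x\mapsto Rc_g+U_gx,\qquad R=n^6D.$$
Here $c_g$ is within $\lambda n^{-5}$ of $-U_ge_*$ and is fixed in Lemma 6. The copies thus sit on a large circle with their roots facing inward.

The distribution $\mu$ is the sum of the copies, scaled by $1/(2R)$. It lies in the unit ball and has density $n^{O(1)}$. Pruning and search are scale invariant, so we analyze it before scaling.

### 4.2 Analysis

**Pruning.** The arrows have length almost $t_0$, and all arcs are at distance almost 1 from all needles. At this ratio, a tiny gain in score causes occlusion. The children of a probe occlude the arc points with $|y_a|\le3/4$, and its guard occludes the rest. So, as long as these needles are sampled, only probes of the last level can link to an arc, each within a narrow window of $u$.

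**Search.** For a fresh query, the probes that are closer than the root have guards that are farther than the root. The root's needle fills the pool before such a guard is expanded. The windows of the last level usually contain no indexed point of the query's arc, so the search has no edge to that arc.

## 5 Discussion and Limitations

1) The theorems concern graphs pruned from the complete graph, which are the theoretical models in [1], [2]. Implementations also restrict candidates, cap degrees and repair connectivity. We do not analyze these steps. The hard distribution depends on $n$, $m$ and the rule, its dimension is a large constant, and it is not meant to resemble benchmark data.

2) Theorems 1 and 3 bound the pool size, but not the number of hops. An SSG on collinear data, for example, is a path. A factor $\log n$ also remains between our upper and lower bounds.

3) The required pool grows polynomially as $\alpha$ approaches $60^\circ$. The proof of Lemma 4 has slack $\eta$, so the construction with $t_0=1$ and $L=1/2$ also works for $\psi\equiv1/2+\gamma$ when $\gamma\le\eta/3$. Taking $n=\gamma^{-\Theta(1)}$ shows that a pool of size $\gamma^{-\Omega(1)}$ is needed at resolution $O(\log(1/\gamma))$. Theorem 1 gives $O(\gamma^{-d}\log(1/\gamma))$ there for $k=1$.

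## 6 Conclusion

A guarantee for every indexed point need not extend even to queries from the same distribution. For flat graphs built by the rules considered here, it extends with a small pool exactly when the margin is positive. This confirms the concern of [1] about the MRNG. It also shows that the SSG resolves that concern for every angle below $60^\circ$, but not at $60^\circ$ itself.

## Appendix: Theoretical Analysis

### A.1 Proof for Theorem 1

**Lemma 1.** *On a monotonic graph, let $P$ be the final pool and $p_0$ its point closest to $q$. If one of the $k$ nearest neighbors is missed, then $|P|=l$ and $P\subset B(q,|p_0q|+2\rho_k)$.*

*Proof.* A missed neighbor $x$ is not in $P$. Let $p$ be the point of $P$ closest to $x$. It was expanded, and it has an out-neighbor $r$ with $|rx|<|px|$. Thus $r$ was discovered but is not in $P$. So $P$ is full, and its points are no farther from $q$ than
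$$|rq|\le|p_0x|+\rho_k\le|p_0q|+2\rho_k.\qquad\square$$

**Lemma 2.** *If $\mu$ has resolution $b$, then $\Pr(\rho_1<2^{-b})\le1/n$. Moreover, for $\theta\ge1$ and $k\le n$,*
$$\mathbb E\bigl[\,|S\cap B(q,\theta\rho_k)|\cdot\mathbf 1\{\rho_1\ge2^{-b}\}\bigr]\le(13\theta)^d(b+2)k.$$

*Proof.* The first claim is a union bound. For the second, let $\rho_k(x)$ be the distance from $x\in S\cup\{q\}$ to its $k$th nearest other point of that set. By exchangeability, the expectation is at most $1/(n+1)$ times the expected number of ordered pairs $(x,p)$ with $|xp|\le\theta\rho_k(x)$ and $\rho_k(x)\in[2^{-b},2]$.

Fix $p$ and one of the $b+2$ dyadic ranges $[r,2r)$ for $\rho_k(x)$. The relevant points $x$ lie in $B(p,2\theta r)$, which is covered by $(1+12\theta)^d$ balls of radius $r/3$. Each ball contains at most $k$ of them, since otherwise one would have $\rho_k(x)\le2r/3$. Sum over the ranges and over $p$. $\square$

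*Proof of Theorem 1.* (a) If $p$ links to $x$, take $x$ itself. It is closer to $q$, because $\gamma<1/2$ gives $|px|>2\rho_1$. Otherwise an out-neighbor $r$ occludes $x$, so $|rx|<|px|$. By (1),
$$|pq|^2-|rq|^2=|px|^2-|rx|^2+2\langle r-p,\,q-x\rangle>2|pr|(\gamma|px|-\rho_1)\ge0.$$

(b) The point $p_0$ has no out-neighbor closer to $q$, so (a) gives $|p_0q|\le(1+1/\gamma)\rho_1$. By Lemma 1, a miss from any entry point implies $|S\cap B(q,(3+1/\gamma)\rho_k)|\ge l$. Apply Lemma 2 and Markov's inequality. $\square$

### A.2 Proof for Theorem 2

Lemmas 3–5 concern points of one copy. Throughout, $n$ is large.

**Lemma 3 (Distances).** *Let $p$ lie on the needle of $a$, and let $x$ lie on an arc with parameter $u$.*

*(i) $|px|^2=1-\eta f_a(u)+o(\eta)=1+o(1)$.*

*(ii) If $a\to a'$ and $r$ lies on the needle of $a'$, then $|pr|^2=\sigma^2-2\iota\eta H_a+o(\eta)$ and $|pr|<|px|$.*

*(iii) For such $r$, every point $y$ on a third needle has $\max\{|py|,|ry|\}>|pr|$.*

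*(iv) If $a'=a^*$, then every point $y$ on another guard's needle has $|py|>|pr|$ and is occluded from $p$ by $r$.*

*(v) Points on the same arc are within $2/n$. Points on different arcs have squared distance at least $1.02$.*

*Proof.* Displacement along a needle and noise change squared distances by $O(\eta^2)$. The vectors $z(a)$ and $\tau(a)$ have norm $\tilde O(\eta)$ and are orthogonal to $v(a)$. Hence $|X(a)|^2=v_0^2+\tilde O(\eta^2)$. Since $|Q_i(u)|^2=1-v_0^2$ and $2\langle X(a),Q_i(u)\rangle=\eta f_a(u)$, we get (i).

Vertices $a,a'$ of different colors share exactly one of the planes, so
$$|v(a)-v(a')|^2=\sigma^2+2s^2\xi^2\bigl(1-\langle\phi_{a,\chi(a')},\phi_{a',\chi(a)}\rangle\bigr).\tag{3}$$
This equals $\sigma^2$ if they are adjacent, and is at least $\sigma^2(1+\xi^2n^{-2})$ otherwise. Vertices of the same color have $|v(a)-v(a')|\le2\sqrt{10}\,s\xi<5\xi\sigma$. Passing from the vectors $v(\cdot)$ to points on needles changes squared distances by $\sigma^2\tilde O(\eta)$. Here we use that $\tau=0$ unless $\sigma=1$, and that $Z\perp V$.

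For an arrow $a\to a'$, the coloring gives $\langle\tau(a),v(a')\rangle=\iota\eta H_a$ and $\langle\tau(a'),v(a)\rangle=0$. This proves the formula in (ii). If $t_0<1$, then $|pr|<|px|$ is immediate. If $t_0=1$, it follows from $f_a\le H_a$ and $H_a\ge1$.

For (iii), a third vertex with the color of $a$ is not adjacent to $a'$, and one with the color of $a'$ is not adjacent to $a$. A vertex of any other color is not adjacent to both, as there are no triangles. In each case, the gap in (3) applies to one of the two distances.

For (iv), the other guard is not adjacent to $a$, so $|py|>|pr|$ by (3). It has the color of $a^*$, so $|ry|\le6\xi|pr|$ and (2) applies.

The first claim of (v) follows from the formula for $Q_i$. On different arcs, the squared distance is at least $2\cdot0.54\cdot0.95-o(1)>1.02$. $\square$

**Lemma 4 (Successors occlude the arcs).** *Let $a$ be the root or a probe, and let $x$ lie on an arc with parameter $u$. If $a$ has level $h$, assume $|y_a(u)|\ge3/4$. Then there is an arrow $a\to a'$ such that every point $r$ on the needle of $a'$ occludes $x$ from every point $p$ on the needle of $a$.*

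*Proof.* Put $F=H_a+|f_a(u)|\ge1$. We first find a successor with $f_{a'}(u)\ge\Lambda F/14=(8L+2)F$.

- For the root, $F=1$ and $f_{(0,0)}(u)\ge\Lambda/4$.
- If $|y_a|<3/4$, then $F\le2H_a$. The three children have $y$-values $2y_a+1$, $2y_a$ and $2y_a-1$. One of these has absolute value at most $1/2$, and that child has score at least $\Lambda H_a/4$.
- If $|y_a|\ge3/4$, then $F=3H_ay_a^2$ and $f_{a^*}\ge\frac29\Lambda H_ay_a^2$.

Lemma 3 now gives $|pr|<|px|$ and
$$|px|^2-|rx|^2\ge\eta(f_{a'}-f_a-1)\ge(8L+1)\eta F,\qquad \bigl||pr|^2-t_0^2|px|^2\bigr|\le4\eta F.$$
Since $\psi(t)-t/2\le L|t-t_0|$, the right side of (1) is at most
$$2L|pr|\cdot\bigl||pr|-t_0|px|\bigr|\le2L\bigl||pr|^2-t_0^2|px|^2\bigr|\le8L\eta F.$$
So (1) holds, with slack at least $\eta$. $\square$

**Lemma 5 (Edges from a needle).** *With probability $1-o(1)$, every sample point $p$ on the needle of a root or probe $a$ satisfies at least one of the following.*

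*(i) It has no out-neighbor on an arc, or on a needle whose color differs from $\chi(a)$.*

*(ii) It has an out-neighbor on every nonempty needle of a successor of $a$.*

*Proof.* With probability $1-O(1/n)$, any two sample points on a common needle have parameters in $[0,\lambda]$ that differ by at least $\lambda n^{-3}$. The direction between them is then within $O(n^{-2})$ of $\mathbf n_a$ or $-\mathbf n_a$. Call these directions *forward* and *backward*.

Let $x$ lie on the needle of a vertex $a'$ of another color. The cosine between $\mathbf n_a$ and $x-p$ is
$$\frac{|v(a)-v(a')|}{4nv_0}+o(1/n),\qquad\text{where }v_0\le|v(a)-v(a')|\le2v_0.$$
For $x$ on an arc, it is $(1+v_0/2)/n+o(1/n)$. In both cases, a forward point $y$ of $p$'s needle has $\cos\angle ypx\in[\frac1{5n},\frac2n]$, and a backward point has negative cosine. Also, $|py|/|px|=o(1/n)$.

Suppose that $\psi(0)=0$ and $p$ has a forward out-neighbor on its own needle. As $\psi$ is Lipschitz, this neighbor occludes every such $x$, and (i) holds.

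In all other cases, no out-neighbor on $p$'s needle occludes any such $x$. Let $r$ be the first point that $p$ scans on the needle of a successor. An earlier occluder $y$ would have $|py|\le|pr|$ and $|yr|<|pr|$. By Lemma 3(ii) and (iii), it cannot lie on an arc or a third needle. The other copies are too far away. Hence $p$ links to $r$, and (ii) holds. $\square$

**Lemma 6 (Edges between copies).** *The centers $c_g$ can be fixed so that, with probability $1-o(1)$, the following holds. If a copy has a nonempty root needle, every edge that enters the copy ends on that needle.*

*Proof.* Put $\delta=n^{-4}/D$, so that $R=n^2/\delta$. Extend $\psi$ to $t>1$ by the value $\psi(1)$. For fixed $p\ne x$, the points $y\in B(p,4)$ with
$$\bigl||py|-|px|\bigr|\le\delta\quad\text{or}\quad\bigl|\cos\angle ypx-\psi(|py|/|px|)\bigr|\le\delta\tag{4}$$
have volume $O(\delta)$. Indeed, the cosine has bounded density on each sphere about $p$.

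Choose the centers independently and uniformly in their allowed balls. The expected number of triples of distinct centers satisfying (4) is $O(J^3D\delta)=o(1)$. Fix a choice with no such triple. Distinct centers are at least $1/n$ apart.

By the same volume estimate, the following holds with probability $1-O(n^3D\delta)=1-o(1)$. For all sample points $p\ne y$ in a common copy $g'$ and all $g\ne g'$, the cosine between $y-p$ and $c_g-c_{g'}$ differs from $\psi(0)$ by more than $\delta$.

Now fix sample points $p\ne y$ outside copy $g$, and let $x$ range over copy $g$. Replacing a vector between two copies by the corresponding difference of the points $Rc_g$ changes its length by at most 4. It changes the relevant cosines, and ratios at most 1, by $O(n/R)=o(\delta)$. Thus the statement "$y$ precedes $x$ in the scan of $p$ and occludes it" has the same truth value for every $x$ in copy $g$.

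Let $r$ be the first point of copy $g$ in the scan of $p$. If $r$ is rejected, its occluder therefore rejects the entire copy. If $r$ is accepted, it occludes the rest of the copy by (2).

It remains to locate $r$. Let $p$ be in copy $g'$, and write $x=Rc_g+U_g\tilde x$. Since $\langle e_0,\tilde x\rangle=O(\lambda)$,
$$|px|^2=|p-Rc_g|^2-2R\Big[\Big(1-\cos\tfrac{2\pi(g-g')}J\Big)\langle e_*,\tilde x\rangle+O(\lambda)\Big]+O(1).$$
On the root needle, $\langle e_*,\tilde x\rangle=\frac{11}{12}s+O(\lambda)$. Everywhere else it is at most $O(\lambda)$. Its coefficient is at least $8/n^2$, and $s/n^2\gg\lambda+1/R$. Hence $r$ lies on the root needle. $\square$

*Proof of Theorem 2.* Suppose $q$ lies on an arc, with parameter $u$. In its copy, call the root and the probes with $|y_a(u)|\le2/3$ *active*. Each level has at most two active probes. Let $N$, $K$ and $T$ be the sets of sample points on the arc of $q$, on the root needle and on the active needles, respectively. Thus $K\subset T$.

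**The good event.** We exclude the following events.

1. The query is not on an arc. This has probability at most $2\varepsilon$.
2. Its copy contains an entry point. The copy is uniform and independent of the entry points, so this has probability at most $m/J\le\varepsilon$.
3. Some successor of an active vertex has an empty needle. For each $j$, at most eight such needles have expected count $A(h-j+1)$. The probability is at most $8\sum_{i\ge1}e^{-Ai}\le\varepsilon$.
4. Some point of $N$ has parameter within $2^{1-h}$ of $u$. The probability is at most $4\cdot2^{-h}\nu/M\le136A/(\varepsilon M)\le\varepsilon$.
5. $|K|<\varepsilon\nu/2$ or $|N|<\nu/(4M)$. These counts are binomial with means at least twice the thresholds. Since $\nu$ is large, the probability is at most $\varepsilon$.
6. The conclusion of Lemma 5 or Lemma 6 fails. This has probability $o(1)$.

The total is at most $7\varepsilon$. Assume that none of these events occurs. Since $\nu\ge\varepsilon n/(2m)$, both $K$ and $N$ have at least $\kappa n/m$ points when $\kappa$ is small. Part (a) follows from Lemma 3(i) and (v).

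**Every out-neighbor of $T$ outside $T$ is farther from $q$ than all of $K$.** Let $p\in T$ lie on the needle of $a$. We claim that $p$ links neither to $N$ nor to any guard of its copy other than $a^*$.

This is immediate in case (i) of Lemma 5. In case (ii), $p$ links to the needle of every successor, by item 3. Lemma 3(iv) then excludes the other guards, and Lemma 4 excludes $N$. If $a$ has level $h$, the hypothesis of Lemma 4 holds by item 4: each point of $N$ has parameter $u'$ with $|y_a(u')|\ge2-2/3$.

So an out-neighbor outside $T$ lies on an inactive probe, on the guard $a^*$, on another arc, or in another copy. Inactive probes have score below $-\Lambda/3$ at $u$. The guard $a^*$ has score $-1$ if $a$ is the root, and at most $-\Lambda^2/9$ otherwise. By Lemma 3, all these points have squared distance at least $1+\eta-o(\eta)$ from $q$. Points of $K$ have squared distance $1+o(\eta)$.

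**The search.** The set $K$ induces a strongly connected subgraph. Indeed, a monotonic path between two of its points stays within $O(\lambda)$ of its target, and hence in $K$.

Run the search without a stopping rule. Let $z$ be the first expanded point that lies in the copy of $q$ but outside $T$. All earlier expansions take place in $T$ or in other copies. By the claim above and Lemma 6, they discover no point of $N$. For the same reason, $z$ was discovered from $T$, so it is farther from $q$ than all of $K$.

By item 2 and Lemma 6, the first point discovered in this copy belongs to $K$. When $z$ is selected, every discovered point closer to $q$ has already been expanded. Strong connectivity therefore forces all of $K$ to have been expanded, which proves (c).

If $l\le\kappa n/m\le|K|$, then $z$ is not in the pool at that moment. Algorithm 1 thus stops before expanding $z$, which proves (b). Replacing $\varepsilon$ by $\varepsilon/7$ completes the proof. $\square$

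### A.3 Proof for Theorem 3

(a) Let $r$ be the rank of the best entry point by distance to $q$. It is independent of $(S,q)$, and $\mathbb Er=(n+1)/(m+1)\le n/m$. The best point of the final pool is within $\rho_r$ of $q$. By Lemma 1, a miss implies
$$|S\cap B(q,3\rho_{\max\{r,k\}})|\ge l.$$
Condition on $r$, apply Lemma 2 with $\theta=3$ and Markov's inequality, and use $\max\{r,k\}\le r+k$.

(b) Put $k_0=k$ and $k_i=1$ for $i\ge1$. When $S_{i+1}$ is nonempty, let $r_i$ be the rank in $S_i$ of the point of $S_{i+1}$ nearest to $q$. If the final answer is wrong, there is a highest layer $i$ whose search misses one of its $k_i$ nearest points. That search starts at rank $r_i$, so the event displayed in (a) holds for $S_i$, $r_i$ and $k_i$.

Condition on the set of indices in $S_i$. The points of $S_i$ and $q$ are still independent samples from $\mu$. The rank $r_i$ is independent of them and takes the value $j\le|S_i|$ with probability $2^{-j}$. If $\rho_1\ge2^{-b}$ in $S$, the same holds in every layer. By the counting in Lemma 2, layer $i$ therefore contributes at most
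$$\Pr(S_i\ne\emptyset)\cdot39^d(b+2)(k_i+2)/l.$$
Finally, $\sum_i\Pr(S_i\ne\emptyset)\le\sum_i\min\{1,n2^{-i}\}\le\log_2n+3$. Summing over the layers and adding $\Pr(\rho_1<2^{-b})\le1/n$ gives the bound. $\square$
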